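# AdaNPC on High-Dimensional Gaussian Mixtures: A Sharp Threshold Between Adaptation and Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaNPC classifies a test point by a vote of its $k$ nearest neighbors in a memory, then stores the point with the predicted label. We study this feedback for two classes whose features are a bounded signal of fixed dimension plus isotropic Gaussian noise in $\mathbb R^d$. With $n$ labeled source points, we let $d\to\infty$, $k/\log d\to\infty$ and $d^{-1}\log(n/k)\to\alpha\in(0,\infty)$. We find an explicit threshold $\alpha_c(\mu)$. If the target signal has diameter at most $2\mu$ and $\alpha<\alpha_c(\mu)$, the classifier collapses to one class within $O(n)$ test points. This holds whatever the signal distributions are, for every source class prior except at most one. The threshold is sharp. If $\alpha>\alpha_c(\mu)$ and the target is a symmetric mixture of two Gaussians at distance $2\mu$, then $O(n)$ unlabeled points bring the error arbitrarily close to the target Bayes error. The source need only be near a symmetric two-Gaussian mixture with a positively correlated mean. Both outcomes persist up to $ne^{Ad}$ test points, for any fixed $A$. They follow from a deterministic limit for the whole adaptation process.

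## 1. Introduction

A classifier trained on one distribution often loses accuracy on another. Test-time adaptation (TTA) tries to recover the loss from the unlabeled test stream. Zhang et al. (2023) proposed AdaNPC, which does this without gradient steps. It keeps the source features in a memory, predicts by a nearest-neighbor vote, and appends its own predictions to the memory.

Their central theoretical claim is that the appended points reduce the target risk. Their analysis leaves two questions open. (1) **Feedback.** The proof of their Proposition 3 assumes that a stored pseudo-label has the conditional mean of a true target label. Pseudo-labels are produced by the memory itself, so their quality is what has to be established. (2) **Dimension.** Their bounds contain $(k/n)^{1/d}$, which is close to one for features with thousands of coordinates. In such dimensions a nearest neighbor is only partly correlated with the query.

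We address both questions for Gaussian mixtures, in the regime where $(k/n)^{1/d}$ tends to a constant $e^{-\alpha}$. The algorithm keeps its cosine weights, softmax outputs and fixed confidence margin. Nothing is assumed about the accuracy of the pseudo-labels. Under Assumptions 1–3 below, the contributions are:

1. **A limit for the whole process** (Theorem 1). The memory follows a threshold dynamics driven by the Ornstein–Uhlenbeck operator. This gives the exact limiting error curve for all but countably many source priors.

2. **Collapse below a threshold** (Theorem 2). For $\alpha<\alpha_c(\mu)$, every target with signal diameter at most $2\mu$ drives the classifier to one class, for all source priors but at most one. No distribution shift is needed.

3. **Bayes optimality above the same threshold** (Theorem 3). For $\alpha>\alpha_c(\mu)$ and a symmetric two-Gaussian target, the error approaches the Bayes error from an open set of sources. This set includes sources whose initial error is arbitrarily close to $1/2$.

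4. **Successive adaptation and forgetting** (Theorem 4). Along a finite chain of such mixtures, with positively correlated consecutive means and suitably long visits, the memory learns each Bayes rule in turn. It also overwrites the earlier ones, although it deletes nothing.

## 2. Related Work

**Self-training in mixture models.** The closest positive results concern linear classifiers (Oymak & Gulcu, 2020; Kumar et al., 2020; Frei et al., 2022). Frei et al. turn a pseudo-labeler with small constant error into a nearly optimal one using $\tilde O(d/\varepsilon^2)$ unlabeled points. That is far fewer than we use, but their hypothesis class already has the form of the answer. A nearest-neighbor memory can represent any boundary, including the empty one.

**Collapse.** Press et al. (2023) observed that many TTA methods collapse on long streams. For several parametric models, keeping all past data prevents collapse (Gerstgrasser et al., 2024; Barzilai & Shamir, 2025). AdaNPC also keeps everything it stores. Theorems 2 and 3 locate, in our model, the memory size at which this starts to protect it.

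**Nearest-neighbor dynamics.** For $k=1$ in fixed dimension, the update is the Poissonian coloring of Aldous (2018) and Basdevant et al. (2023). Alternately averaging and thresholding is the scheme of Merriman et al. (1994), whose large-data limit on a fixed manifold is studied by Laux & Lelmi (2023). Li & Schramm (2023) analyze spectral clustering on high-dimensional Gaussian mixture graphs. We know of no earlier limit theorem or threshold for a self-labeling memory in the present regime.

**Borrowed ideas.** Our Lyapunov function is the thresholding energy of Esedoğlu & Otto (2015), used as in fictitious play (Monderer & Shapley, 1996). The collapse proof is in the spirit of the instability theorem of Casten & Holland (1978). The rotation identity in Lemma 8 is of the type introduced by Kazdan & Warner (1974). Lemma 7 is related to functional inequalities for Gaussian convolutions (Bardet et al., 2018) and to Cheeger's problem for Gaussian mixtures (Liehr, 2026).

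## 3. Methods

**Problem setting.** A domain generates pairs $(X,y)\in\mathbb S^{d-1}\times\{\pm1\}$. The memory starts with $n$ independent source pairs. Independent target features then arrive one at a time, without labels. We write $\epsilon_U(f)=\mathbb P(f(X)\ne y)$ for the target error of a classifier $f$.

**Prediction.** After $t$ test points, the memory contains pairs $(X_j,\ell_j)$ with $\ell_j\in[-1,1]$. Set
$$V_t(x)=\sum_{j}\langle x,X_j\rangle\,\ell_j,\qquad \hat f_t(x)=\operatorname{sign}V_t(x),$$
where the sum is over the $k$ stored points most similar to $x$. Ties are broken in any measurable way.

**Memory augmentation.** The next test point $X$ is either discarded or stored with a label $\ell(V_t(X))$. The decision depends only on $V_t(X)$. Stored points are never removed.

## 4. Theoretical Analysis

We first state the assumptions. All proofs are in the Appendix.

**Assumption 1** (Gaussian mixture features). Fix $p$ and $L$, and view $\mathbb R^p$ as the first $p$ coordinates of $\mathbb R^d$. A domain is a law of $(\xi,y)\in\mathbb R^p\times\{\pm1\}$ with $|\xi|\le L$, not depending on $d$. Its feature is
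$$X=\frac{\xi+Z_d}{|\xi+Z_d|},\qquad Z_d\sim N(0,I_d)\text{ independent of }(\xi,y).$$
In the source, $\mathbb P(y=\pm1)=(1\pm\beta)/2$ with $|\beta|<1$, and the signal $\xi$ has conditional laws $\nu_\pm$. In the target, $\xi$ has law $\nu$.

The signal laws are otherwise arbitrary. Normalizing $X$ has no effect on cosine similarities.

**Assumption 2** (High dimension). As $d\to\infty$, we have $k/\log d\to\infty$ and $d^{-1}\log(n/k)\to\alpha\in(0,\infty)$.

This includes the choice $k\asymp\log n$ of Zhang et al. Write
$$\rho=\rho(\alpha)=\sqrt{1-e^{-2\alpha}},\qquad \sigma=\sqrt{1-\rho^2}.$$
The number $\rho$ is the limiting similarity between a query and a typical one of its $k$ neighbors.

**Assumption 3** (Storage rule). The rule is measurable and does not depend on $d$. A point is stored whenever $|V|$ is large enough, and $\ell(V)\to\pm1$ as $V\to\pm\infty$.

This covers hard labels and the signed softmax label $\tanh(V/2)$, with any fixed softmax confidence margin below one.

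### 4.1 The memory follows a deterministic flow

Let $\gamma=N(0,I_p)$ and $Z\sim\gamma$. For $x\in\mathbb S^{d-1}$ put $a(x)=\sqrt d\,(x_1,\dots,x_p)$. Define
$$Th(a)=T_\rho h(a)=\mathbb E\,h(\rho a+\sigma Z),\qquad q(a)=\int e^{\langle\xi,a\rangle-|\xi|^2/2}\,\nu(d\xi).$$
Define $q_\pm$ from $\nu_\pm$ in the same way, and let $m=\frac{1+\beta}2q_+-\frac{1-\beta}2q_-$.

We measure time by $\tau=t/n$. In this subsection the target may change at finitely many fixed times $\tau$, and $q_\tau$ denotes the current $q$.

**Definition 1** (Flow). For measurable $f:[0,\infty)\times\mathbb R^p\to[-1,1]$, let
$$W[f]_\tau=Tm+\int_0^\tau T(q_rf_r)\,dr. \tag{1}$$
We call $f$ a *flow* if $f=\operatorname{sign}W[f]$ wherever $W[f]\ne0$.

There is a least flow $\underline f$ and a greatest flow $\overline f$ (Appendix A.1). Write $\underline W=W[\underline f]$ and $\overline W=W[\overline f]$.

**Theorem 1.** *Under Assumptions 1–3, the following hold.*

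*(a) For each compact $K\subset\{\underline W>0\}$ there is $c>0$ such that $\mathbb P(V_t(x)\ge ck)\to1$, uniformly over $(t/n,a(x))\in K$. The same holds for $-V_t$ on $\{\overline W<0\}$.*

*(b) For all but countably many $\beta$, we have $\underline W=\overline W=:W$, and for every $\tau\ge0$,*
$$\epsilon_U(\hat f_{\lfloor\tau n\rfloor})\longrightarrow\mathbb P\big(\operatorname{sign}W_\tau(\xi+Z)\ne y\big)\quad\text{in probability}.$$

### 4.2 Below the threshold, AdaNPC collapses

Let $\Phi$ be the standard normal distribution function. For $\mu>0$ define
$$H(v)=e^{v^2/2}\int_0^ve^{-x^2/2}dx,\qquad G(\rho,\mu)=\rho\big(1+\sigma\mu H(\sigma\mu)\big). \tag{2}$$
If $\mu^2>1/2$, the equation $G(\rho(\alpha),\mu)=1$ has a unique root $\alpha_c(\mu)\in(0,\infty)$, with $G<1$ below it and $G>1$ above it. If $\mu^2\le1/2$, then $G<1$ for all $\alpha$, and we set $\alpha_c(\mu)=\infty$. Moreover,
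$$\alpha_c(\mu)\sim2\,\Phi(-\mu)^2\qquad(\mu\to\infty). \tag{3}$$
Appendix A.6 verifies these facts.

**Theorem 2.** *Under Assumptions 1–3, let the target be fixed, let $\operatorname{supp}\nu$ have diameter at most $2\mu$, and let $\alpha<\alpha_c(\mu)$. For every pair $\nu_\pm$ there is $\beta_*\in[-1,1]$ with the following property.*

*For all $\beta\ne\beta_*$ and $\varepsilon,A>0$ there is $\tau_*$ such that, with probability tending to one, every classifier $\hat f_t$ with $\tau_*n\le t\le ne^{Ad}$ equals $\operatorname{sign}(\beta-\beta_*)$ on a set of target probability at least $1-\varepsilon$.*

*If $\nu$ is invariant under $\xi\mapsto-\xi$ and this map exchanges $\nu_+$ and $\nu_-$, one can take $\beta_*=0$.*

The constant $G$ measures how far the distribution of a query's neighbors moves when the query moves. If $G<1$, voting therefore pushes apart the decision boundaries that arise from two different priors. Eventually at least one of them leaves the data.

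### 4.3 Above the threshold, AdaNPC reaches the target Bayes error

For $0<|\theta|\le L$, let $\mathbb D(\theta)$ be the domain with $y$ uniform and $\xi=y\theta$. Its Bayes rule is $\operatorname{sign}\langle\theta,x\rangle$ and its Bayes error is $\Phi(-|\theta|)$. Distances between domains are total variation distances between the laws of $(\xi,y)$.

**Theorem 3.** *Under Assumptions 1–3, let the target be $\mathbb D(\theta)$ with $|\theta|=\mu$. Suppose $\alpha>\alpha_c(\mu)$ and $\langle\theta_0,\theta\rangle>0$. There is $\delta>0$ such that, for every source within $\delta$ of $\mathbb D(\theta_0)$ and all $\varepsilon,A>0$, some $\tau_*$ satisfies*
$$\mathbb P\Big(\sup_{\tau_*n\le t\le ne^{Ad}}\epsilon_U(\hat f_t)\le\Phi(-\mu)+\varepsilon\Big)\longrightarrow1 .$$
*If $\delta$ may depend on $\varepsilon$ and $A$, the target can also be any domain within $\delta$ of $\mathbb D(\theta)$.*

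Three consequences are worth noting.

1. The signal of $\mathbb D(\theta)$ has diameter $2\mu$, and Theorem 3 covers an interval of priors. So $\alpha_c(\mu)$ cannot be increased in Theorem 2. By Theorem 2, it cannot be decreased in Theorem 3.

2. With source $\mathbb D(\theta_0)$, the error before adaptation tends to $\Phi(-\langle\theta_0,\theta\rangle/|\theta_0|)$. This can be arbitrarily close to $1/2$. The whole improvement comes from the pseudo-labels.

3. By (3), a well-separated target with Bayes error $\epsilon^*$ needs $\log(n/k)$ to exceed about $2d(\epsilon^*)^2$. The required memory is exponential in $d$, but the rate falls quickly as the features improve:

| $\mu$ | Bayes error | $\alpha_c(\mu)$, rounded |
|---|---|---|
| 1 | 15.9% | 0.15 |
| 1.5 | 6.7% | 0.015 |
| 2 | 2.3% | 0.0015 |

### 4.4 Successive adaptation overwrites earlier domains

**Theorem 4.** *Under Assumptions 1–3, with any $\alpha>0$, suppose $\langle\theta_{j-1},\theta_j\rangle>0$ for $1\le j\le J$. For every $\varepsilon>0$ there are $\delta>0$ and times $0=\tau_0<\dots<\tau_J$ with the following property.*

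*Let the source be within $\delta$ of $\mathbb D(\theta_0)$, and let the stream come from $\mathbb D(\theta_j)$ between times $\tau_{j-1}$ and $\tau_j$. With probability tending to one, for all $0\le i\le J$ and $1\le j\le J$, the error of $\hat f_{\lfloor\tau_jn\rfloor}$ on $\mathbb D(\theta_i)$ is within $\varepsilon$ of $\Phi(-\langle\theta_i,\theta_j\rangle/|\theta_j|)$.*

Taking $i=j$ shows that errors do not accumulate along the chain. Taking $i=0$ shows that the source error can exceed $1/2$ while every source point is still stored.

Theorems 2 and 4 also give a rise and fall in accuracy. Take $J=1$, $\alpha<\alpha_c(|\theta_1|)$, and source $\mathbb D(\theta_0)$ with its prior changed to a small $\beta\ne0$. The target error first comes within $\varepsilon$ of the Bayes error. If the stream continues, it then climbs to $1/2$.

## 5. Concluding Remarks

In high dimension, appending predictions to a nearest-neighbor memory can replace the source rule by the target Bayes rule. The same feedback can also remove the decision boundary altogether. For Gaussian mixtures of a given signal diameter, the equation $G=1$ marks the memory size below which the second outcome is unavoidable, apart from one exceptional prior.

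**Discussion and Limitations.** The results are asymptotic and give no rate in $d$. They need two classes, isotropic noise, a bounded signal of fixed dimension and growing $k$. They do not cover retraining of the features, or confidence margins that require a fixed fraction of the $k$ votes. Bayes optimality is proved only at and near symmetric two-Gaussian targets. Streams longer than $ne^{O(d)}$ are not treated.

## References

- Aldous, D. (2018). Random partitions of the plane via Poissonian coloring, and a self-similar process of coalescing planar partitions. arXiv:1701.00131.
- Baernstein, A., Taylor, B. A. (1976). Spherical rearrangements, subharmonic functions, and \*-functions in $n$-space. *Duke Math. J.* 43.
- Bardet, J.-B., Gozlan, N., Malrieu, F., Zitt, P.-A. (2018). Functional inequalities for Gaussian convolutions of compactly supported measures. arXiv:1507.02389.
- Barzilai, D., Shamir, O. (2025). When models don't collapse: On the consistency of iterative MLE. arXiv:2505.19046.
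- Basdevant, A.-L., Blanc, G., Curien, N., Singh, A. (2023). Fractal properties of the frontier in Poissonian coloring. arXiv:2302.07254.
- Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.
- Casten, R., Holland, C. (1978). Instability results for reaction diffusion equations with Neumann boundary conditions. *J. Differential Equations* 27.
- Esedoğlu, S., Otto, F. (2015). Threshold dynamics for networks with arbitrary surface tensions. *Comm. Pure Appl. Math.* 68.
- Freedman, D. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
- Frei, S., Zou, D., Chen, Z., Gu, Q. (2022). Self-training converts weak learners to strong learners in mixture models. arXiv:2106.13805.
- Gerstgrasser, M., et al. (2024). Is model collapse inevitable? arXiv:2404.01413.
- Kazdan, J., Warner, F. (1974). Curvature functions for compact 2-manifolds. *Ann. of Math.* 99.
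- Kuelbs, J., Li, W. V. (1998). Some shift inequalities for Gaussian measures. In *High Dimensional Probability*.
- Kumar, A., Ma, T., Liang, P. (2020). Understanding self-training for gradual domain adaptation. arXiv:2002.11361.
- Laux, T., Lelmi, J. (2023). Large data limit of the MBO scheme for data clustering: Convergence of the dynamics. arXiv:2209.05837.
- Li, S., Schramm, T. (2023). Spectral clustering in the Gaussian mixture block model. arXiv:2305.00979.
- Liehr, L. (2026). Cheeger's isoperimetric problem for Gaussian mixtures. arXiv:2602.14724.
- Merriman, B., Bence, J., Osher, S. (1994). Motion of multiple junctions: A level set approach. *J. Comput. Phys.* 112.
- Monderer, D., Shapley, L. (1996). Fictitious play property for games with identical interests. *J. Econom. Theory* 68.
- Oymak, S., Gulcu, T. C. (2020). Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006.
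- Press, O., Schneider, S., Kümmerer, M., Bethge, M. (2023). RDumb: A simple approach that questions our progress in continual test-time adaptation. *NeurIPS*.
- Zhang, Y.-F., Wang, X., Jin, K., Yuan, K., Zhang, Z., Wang, L., Jin, R., Tan, T. (2023). AdaNPC: Exploring non-parametric classifier for test-time adaptation. *ICML*. arXiv:2304.12566.

---

# Appendix

Appendix A.1 develops the flow. Appendices A.2 and A.3 connect it to the algorithm on short and long streams. Appendices A.4 and A.5 prove collapse and adaptation, and A.6 treats the threshold.

## A. Proofs of the Theoretical Statements

Constants $c,C$ do not depend on $d$. For a set $E$, write $E^{(r)}=\{a:\operatorname{dist}(a,E)\le r\}$. We use four known inequalities.

- **Gaussian isoperimetry** (Borell, 1975). If $\gamma(E)=\Phi(z)$, then $\gamma(E^{(r)})\ge\Phi(z+r)$.
- **Shift inequality** (Kuelbs & Li, 1998). If $0<\gamma(E)<1$, then $a\mapsto\Phi^{-1}(\gamma(E-a))$ is 1-Lipschitz.
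- **Spherical rearrangement** (Baernstein & Taylor, 1976). Among sets $E,E'\subset\mathbb S^{d-1}$ of given measures, concentric caps maximize the measure of $\{(x,x')\in E\times E':\langle x,x'\rangle\ge r\}$.
- **Freedman's inequality** (Freedman, 1975). A martingale started at zero, with increments bounded by 2 and total conditional variance at most $v$, ever exceeds $s$ in absolute value with probability at most $2e^{-s^2/(2v+4s)}$.

### A.1 Properties of flows

The operator $T$ is self-adjoint and positive definite on $L^2(\gamma)$, and it commutes with orthogonal maps. It sends exponentially bounded functions to real-analytic functions with exponentially bounded derivatives. The functions $q,q_\pm,Tq,Tq_\pm$ lie between $ce^{-L|a|}$ and $e^{L|a|}$, and their logarithms are $L$-Lipschitz.

Completing the square gives $T(qh)=Tq\cdot Ph$, where $Ph(a)=\int h\,dP_a$ and
$$P_a=\int N(\rho a+\sigma^2\xi,\sigma^2I_p)\,\pi_a(d\xi),\qquad \pi_a(d\xi)=\frac{e^{\rho\langle\xi,a\rangle-\rho^2|\xi|^2/2}}{Tq(a)}\,\nu(d\xi). \tag{4}$$

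**Extremal flows.** Put $f^0\equiv-1$. Let $f^{j+1}=1$ where $W[f^j]>0$, and $f^{j+1}=-1$ elsewhere. Since $W[\cdot]$ preserves order, the $f^j$ increase and lie below every flow. By monotone convergence their limit $\underline f$ is a flow. The set $\{\underline W>0\}$ is the increasing union of the relatively open sets $O_j=\{f^j=1\}$. Reversing signs gives $\overline f$.

**Lemma 1.** *Let $f,f'$ be flows for priors $\beta<\beta'$. Then $W[f]<W[f']$ everywhere, and hence $f\le f'$.*

*Proof.* Write $W,W'$ for the two functions. Wherever $W<W'$, either $W<0$ or $W'>0$, so $f\le f'$. Also $W'_0-W_0\ge ce^{-L|a|}$.

Suppose $W<W'$ up to time $\tau_0$. Let $R$ be the infimum of $|a|$ over the points with $\tau\in[\tau_0,\tau_0+h]$ and $W'_\tau(a)\le W_\tau(a)$. If $R<\infty$, choose such a point with $|a|\le R+1$. By (1),
$$ce^{-L|a|}\le2h\,T\big(e^{L|\cdot|}\mathbf 1_{|\cdot|\ge R}\big)(a).$$
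It follows that
$$c\le2h\,e^{2L(R+1)}\,\mathbb E\big[e^{L|Z|};\ |Z|\ge(1-\rho)R-1\big].$$
The coefficient of $h$ is bounded uniformly in $R$. So $R=\infty$ for some $h>0$ that does not depend on $\tau_0$. Iterating proves the lemma. ∎

Let $m_\tau=m+\int_0^\tau q_rf_r\,dr$, so that $W_\tau=Tm_\tau$, and put $Y(\tau)=\langle m_\tau,W_\tau\rangle_\gamma^{1/2}$. Along a flow,
$$(Y^2)'=2\int q_\tau|W_\tau|\,d\gamma. \tag{5}$$
Thus, if $m\not\equiv0$, then $Y$ is positive and strictly increasing. In particular $W_\tau\not\equiv0$, so its zero set is null by analyticity.

**Lemma 2.** *Let the target be fixed and $m\not\equiv0$. For a flow $f$, put $u_\tau=\tau^{-1}\int_0^\tau f_r\,dr$ and $w_\tau=W_\tau/\tau$. Every sequence $\tau\to\infty$ has a subsequence along which $u_\tau\to u$ weak-\* in $L^\infty$ and $w_\tau\to w=T(qu)$ locally uniformly. Every such limit satisfies $w\not\equiv0$ and $u=\operatorname{sign}w$ a.e.*

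*Proof.* The subsequence exists by weak-\* compactness and local equicontinuity of the $w_\tau$. Put
$$\Delta(\tau)=\int q\,(|w_\tau|-u_\tau w_\tau)\,d\gamma\ge0.$$
Cauchy–Schwarz for the form $\langle\cdot,T\cdot\rangle_\gamma$ gives $Y^2\le Y(0)Y+\tau\langle qu_\tau,W_\tau\rangle_\gamma$. Together with (5), this yields
$$\tau\frac d{d\tau}\frac{Y-Y(0)}\tau=Y'-\frac{Y-Y(0)}\tau\ \ge\ \frac\tau Y\,\Delta(\tau).$$
So $(Y-Y(0))/\tau$ is positive and nondecreasing. Hence $\langle qu,w\rangle_\gamma=\lim Y^2/\tau^2>0$, and $w\not\equiv0$.

Since $Y\le C\tau$ for $\tau\ge1$, we also get $\int_1^\infty\Delta\,d\tau/\tau<\infty$. For $\tau\ge1$ we have $|\tau\partial_\tau u_\tau|\le2$ and $|w_\tau|+|\tau\partial_\tau w_\tau|\le Ce^{L|a|}$. Thus $\Delta$ is Lipschitz in $\log\tau$, and so $\Delta\to0$. By dominated convergence, $qw_\tau\to qw$ in $L^1(\gamma)$. Therefore $\int q(|w|-uw)\,d\gamma=0$. The zero set of $w$ is null, which finishes the proof. ∎

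**Traps.** For a fixed target, call a compact box $D\subset\mathbb R^p$ a *trap at $\rho$* if $T_\rho(q(2\mathbf 1_D-1))>0$ on $D$. Equivalently, $P_a(D)>1/2$ for all $a\in D$.

If a flow has $W_{\tau_1}>0$ on a trap, then $W_\tau>0$ there for all $\tau\ge\tau_1$. Indeed, as long as $W>0$ on $D$, equation (1) shows that $W$ increases on $D$. The same holds with signs reversed.

By (4), for any $\rho_1<1$, all sufficiently large cubes $[-R,R]^p$ are traps at every $\rho'\le\rho_1$.

### A.2 From the memory to the flow (Proof of Theorem 1)

Let $\omega$ be the uniform probability measure on $\mathbb S^{d-1}$. We view functions of $a$ as functions on the sphere through $a(x)$.

In polar coordinates, a target feature has $\omega$-density $q^{(d)}(a)=\mathbb E\,q(a|Z_d|/\sqrt d)$. This converges to $q$ locally uniformly. Gaussian concentration of $|Z_d|$ and $|a(x)|^2\le d$ give $q^{(d)}\le e^{L|a|+L^2/2}$ on the sphere. Define $m^{(d)}$ from $m$ in the same way.

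Let $\mathcal C(x,\lambda)$ be the cap with center $x$ and measure $\lambda<1/2$. For $X'$ uniform on this cap, put
$$S_\lambda h(x)=\mathbb E[\langle x,X'\rangle h(X')],\qquad \bar S_\lambda h(x)=\mathbb E\,h(X').$$

**Lemma 3.** *Let $|a(x)|\le R$.*

*(a) Conditionally on any value of $\langle x,X'\rangle$, the mean of $e^{2L|a(X')|}$ is at most a constant $C(R)$.*

*(b) Suppose $a(x)\to a$ and $-d^{-1}\log\lambda\to\alpha'\in(0,\infty)$. Put $\rho'=\rho(\alpha')$. Then*
$$\big(\langle x,X'\rangle,\ a(X')\big)\Rightarrow\big(\rho',\ \rho'a+\sqrt{1-\rho'^2}\,Z\big).$$
*Consequently $S_\lambda h_d(x)\to\rho'T_{\rho'}h(a)$ whenever $h_d\to h$ locally uniformly, $|h_d|\le Ce^{L|a|}$ on the sphere, and $h$ is a.e. continuous.*

*Proof.* Write $X'=rx+\sqrt{1-r^2}\,U$, where $U$ is uniform on the unit sphere of $x^\perp$ and independent of $r$. The coordinates of $\sqrt d\,U$ are uniformly sub-Gaussian, which gives (a).

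Realize $U$ by normalizing $Z_d-\langle Z_d,x\rangle x$. The first $p$ coordinates of $x$ tend to zero, so $a(U)\Rightarrow Z$. For fixed $s\in(0,1)$ we have $\omega\{\langle x,\cdot\rangle\ge s\}=(1-s^2)^{d/2+o(d)}$, so $r\to\rho'$ in probability. The last claim follows because (a) gives uniform integrability. ∎

Let $g_i(x)$ be the label that would be stored if test point $i+1$ were $x$, with $g_i(x)=0$ if it would be discarded. Define
$$M_t=n\,m^{(d)}+\sum_{0\le i<t}q^{(d)}_{i/n}\,g_i .$$
The next lemma compares the vote with a cap average of $M_t$. It needs no independence between stored labels.

**Lemma 4.** *For $R>0$ and $c\in(0,1)$ there are $\Lambda,c_1,C>0$ such that the following holds for large $d$. Let $N\ge n$ be an integer, $I_N=[k/(\Lambda N),\Lambda k/N]$ and $|a(x)|\le R$. Outside an event $\mathcal B(x,N)$ of probability at most $Ce^{-k/C}$, every $t$ with $n+t\le2N$ satisfies*
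$$\inf_{\lambda\in I_N}S_\lambda M_t(x)\ge cN\quad\Longrightarrow\quad V_t(x)\ge c_1k .$$

*Proof.* By Lemma 3(a) there is $K_0$ such that each sample falls in a cap about $x$, or a difference of two such caps, with probability at most $K_0$ times its $\omega$-measure. Set $\Lambda=\max(4K_0,4/c)$ and $\eta=c/(4\Lambda)$. Choose a grid in $I_N$ that contains both endpoints, has spacing at most $\eta k/(4K_0N)$, and has a bounded number of points.

Consider the first $2N$ source and test points, stored or not. By Freedman's inequality, the following hold except with probability $Ce^{-k/C}$.

- The smallest cap contains fewer than $k$ of these points. The mean count is at most $k/2$.
- Each region between consecutive grid caps contains at most $\eta k$ of them. The mean count is at most $\eta k/2$.
- For every grid value $\lambda$ and every $t$ with $n+t\le2N$, the sum of $\langle x,X_j\rangle\ell_j$ over stored points in $\mathcal C(x,\lambda)$ is within $\eta k$ of $\lambda S_\lambda M_t(x)$. The difference is a martingale in the sample index, with total conditional variance at most $2K_0\Lambda k$.

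Now assume the lower bound on $S_\lambda M_t(x)$. The weighted sum over any cap with $\lambda\in I_N$ is then at least $ck/\Lambda-2\eta k=ck/(2\Lambda)$. Over the largest cap it is at least $c\Lambda k-\eta k>k$, so that cap contains more than $k$ stored points. Almost surely the similarities to $x$ are distinct. The $k$ nearest stored points are therefore exactly the stored points of some cap with $\lambda\in I_N$. Take $c_1=c/(2\Lambda)$. ∎

**Proof of Theorem 1(a).** A compact subset of $\{\underline W>0\}$ lies in some $O_j$. We use induction on $j$, starting from $O_0=\emptyset$.

Assume the claim for compact subsets of $O_j$, and let $K\subset O_{j+1}$ be compact. Approximate $f^j$ from below by an increasing sequence of continuous functions $\psi\ge-1$, each equal to $-1$ outside a compact subset of $O_j$. By Dini's theorem, one of them satisfies $W[\psi]\ge c_0$ on $K$ for some $c_0\in(0,1)$. The induction hypothesis and Assumption 3 give
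$$\sup_{i,x'}\ \mathbb E\big(\psi_{i/n}(a(x'))-g_i(x')\big)_+\to0. \tag{6}$$

Let $M_t^\psi$ be $M_t$ with $g_i$ replaced by $\psi_{i/n}$. Then $M_t\ge M_t^\psi-E_t$, where
$$E_t=\sum_{i<t}q^{(d)}_{i/n}(\psi_{i/n}-g_i)_+ .$$
Choose an integer $\bar\tau$ with $1+\tau\le\bar\tau$ on $K$. Apply Lemma 4 with $N=\bar\tau n$ and $c=\rho c_0/(2\bar\tau)$.

Consider any sequence with $(t/n,a(x))\to(\tau,a)\in K$. By Lemma 3(b), uniformly in $\lambda\in I_N$,
$$n^{-1}S_\lambda M_t^\psi(x)\to\rho W[\psi]_\tau(a)\ge\rho c_0.$$
Also $\sup_{\lambda\in I_N}S_\lambda E_t(x)\le\Lambda^2\bar S_{\Lambda k/N}E_t(x)$. The right side has mean $o(n)$ by (6) and Lemma 3(a). So the hypothesis of Lemma 4 holds with probability tending to one. Compactness of $K$ makes the convergence uniform. Reversing all labels gives the claim on $\{\overline W<0\}$. ∎

**Proof of Theorem 1(b).** For each $\beta$, consider the open interval with endpoints $\iint e^{-\tau}\underline f\,d\gamma\,d\tau$ and $\iint e^{-\tau}\overline f\,d\gamma\,d\tau$. By Lemma 1 these intervals are disjoint, so only countably many are nonempty. For all other $\beta$, we have $\underline f=\overline f$ a.e. and $\underline W=\overline W$.

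Exclude also $\beta=0$. Then $\int m\,d\gamma=\beta\ne0$, so every $W_\tau$ has a null zero set. The claim follows from (a), Fubini's theorem, Markov's inequality and $(a(X),y)\Rightarrow(\xi+Z,y)$. ∎

### A.3 Persistence on exponentially long streams

Over a long stream, small sets of exceptional queries could in principle grow. The next lemma prevents this.

**Lemma 5.** *Fix $\kappa>0$ and $0<\alpha_0<\alpha_1$. For every sufficiently small $\varepsilon>0$, the following holds for large $d$. If $e^{-\alpha_1d}\le\lambda\le e^{-\alpha_0d}$, $0\le h\le1$ and $\int h\,d\omega\le\varepsilon$, then $\omega\{\bar S_\lambda h\ge\kappa\}\le\varepsilon/2$.*

*Proof.* Let $X\sim\omega$, and let $X'$ be uniform on $\mathcal C(X,\lambda)$. If the conclusion fails, some set $E$ of measure $\varepsilon/2$ satisfies $\mathbb E[\mathbf 1_E(X)h(X')]\ge\kappa\varepsilon/2$.

Among admissible $h$, this expectation is maximized by the indicator of a set of measure $\varepsilon$. By spherical rearrangement, it is at most the probability that $X$ and $X'$ both lie in one fixed cap of measure $\varepsilon$.

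Write $\varepsilon=\Phi(-z)$. By Lemma 3(b) with $p=1$, every subsequential limit of that probability is the probability that two standard normals, with correlation $\rho'\le\rho(\alpha_1)$, both exceed $z$. Their sum must then exceed $2z$, which has probability at most
$$\Phi\Big(-z\sqrt{2/(1+\rho(\alpha_1))}\Big)=o(\varepsilon)\qquad(\varepsilon\to0).$$
This is a contradiction for small $\varepsilon$. ∎

**Lemma 6.** *Let the target be fixed. Suppose $D$ is a trap at every $\rho'\in[\rho,\rho(\alpha+A)]$, and $\underline W_{\tau_1}>0$ on $D$. Then, for some $\tau_*$,*
$$\sup_{\tau_*n\le t\le ne^{Ad}}\omega\{x:a(x)\in D,\ V_t(x)\le0\}\to0\quad\text{in probability}.$$
*The same holds with $V_t(x)\ge0$ if instead $\overline W_{\tau_1}<0$ on $D$.*

The target density is bounded on $\{a(x)\in D\}$, so $\omega$ may be replaced by the target distribution.

*Proof.* By compactness, there is $c\in(0,1)$ with $\rho'T_{\rho'}(q(2\mathbf 1_D-1))\ge4c$ on $D$ throughout the stated range of $\rho'$. Take $\Lambda,c_1$ from Lemma 4. Put $t_1=\lceil\tau_1n\rceil$ and
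$$h_t=\frac1{n+t}\sum_{t_1\le i<t}\mathbf 1_D\,\frac{1-g_i}2\in[0,1].$$
The definition of $M_t$ gives, for $t\ge t_1$,
$$\frac{M_t}{n+t}\ge q^{(d)}(2\mathbf 1_D-1)-Ch_t-C\,\frac{n+t_1}{n+t}\,e^{L|a|}.$$

For each $t$, let $N=2^jn$ satisfy $N\le n+t<2N$. If $t\le ne^{Ad}$ and $\lambda\in I_N$, all limit points of $-d^{-1}\log\lambda$ lie in $[\alpha,\alpha+A]$. So by Lemma 3 we can fix $\tau_*>\tau_1$ such that, for large $d$,
$$\frac{S_\lambda M_t(x)}{n+t}\ge2c-C\Lambda^2\,\bar S_{\Lambda k/N}h_t(x)$$
whenever $a(x)\in D$, $\lambda\in I_N$ and $\tau_*n\le t\le ne^{Ad}$. Put $\kappa=c/(C\Lambda^2)$. For such $x$ and $t$, Lemma 4 gives
$$V_t(x)\ge c_1k\quad\text{unless }\mathcal B(x,N)\text{ occurs or }\bar S_{\Lambda k/N}h_t(x)\ge\kappa. \tag{7}$$

Fix $\varepsilon$ small enough for Lemma 5, with $\alpha_0=\alpha/2$ and $\alpha_1=\alpha+A+1$. Two events have probability tending to one.

- At $t=\lceil\tau_*n\rceil$, we have $\int h_t\,d\omega\le\varepsilon$. Indeed, $\underline W>0$ on $[\tau_1,\tau_*+1]\times D$ because $D$ is a trap, so Theorem 1(a) gives $\mathbb E\int h_t\,d\omega\to0$.
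- For each of the $O(d)$ values of $N$, the set of $x$ with $a(x)\in D$ for which $\mathcal B(x,N)$ occurs has measure at most $\varepsilon/4$. By Fubini and Markov, the failure probability is $O(de^{-k/C}/\varepsilon)$. This tends to zero since $k/\log d\to\infty$.

On these events we use induction on $t$. Suppose $\int h_t\,d\omega\le\varepsilon$. By (7) and Lemma 5, $V_t\ge c_1k$ on $\{a(x)\in D\}$ outside a set of measure $3\varepsilon/4$. Assumption 3 then gives $\int\mathbf 1_D(1-g_t)/2\,d\omega\le\varepsilon$ for large $d$. The function $h_{t+1}$ is a convex combination of $h_t$ and $\mathbf 1_D(1-g_t)/2$, so $\int h_{t+1}\,d\omega\le\varepsilon$.

The supremum in the lemma is thus at most $3\varepsilon/4$, and $\varepsilon$ can be arbitrarily small. ∎

### A.4 Contraction forces collapse (Proof of Theorem 2)

For bounded or unbounded functions on $\mathbb R^p$, write $h\preceq_r h'$ if $h(a)\le h'(b)$ whenever $|a-b|<r$.

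**Lemma 7.** *Let $\operatorname{supp}\nu$ have diameter at most $2\mu$, and put $G=G(\rho,\mu)$. Then $P_b(E^{(G|a-b|)})\ge P_a(E)$ for all $a,b$ and all Borel sets $E$. Consequently, for bounded measurable $h,h'$,*
$$h\preceq_r h'\quad\Longrightarrow\quad Ph\preceq_{r/G}Ph'.$$

*Proof.* Put $v=\sigma\mu$. We first show that any random variable $z$ with values in an interval of length $2v$ satisfies
$$\mathbb E\,|\Phi(z)-\mathbb E\Phi(z)|\le H(v)\,\mathbb E\,\Phi'(z). \tag{8}$$
The law of $\Phi(z)$ is a mixture of laws on at most two points, all with the same mean. For a fixed mean, both sides of (8) are linear in the law. So we may assume that $z$ takes the values $z_0\pm s$, with $0\le s\le v$ and probabilities $p_1,p_2$.

The left side of (8) is then
$$4p_1p_2\Phi'(z_0)\int_0^se^{-x^2/2}\cosh(z_0x)\,dx\ \le\ 4p_1p_2\Phi'(z_0)\cosh^2\!\Big(\frac{z_0s}2\Big)\int_0^se^{-x^2/2}dx .$$
Here we used Chebyshev's integral inequality for oppositely monotone functions. We also used that, by convexity, the average of $\cosh(z_0x)$ over $[0,s]$ is at most $(1+\cosh z_0s)/2$. On the other side, Cauchy–Schwarz gives
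$$\mathbb E\Phi'(z)\ge p_1p_2\Big(\sqrt{\Phi'(z_0-s)}+\sqrt{\Phi'(z_0+s)}\Big)^2=4p_1p_2\Phi'(z_0)e^{-s^2/2}\cosh^2\!\Big(\frac{z_0s}2\Big).$$
Since $H(s)\le H(v)$, this proves (8).

Now let $e$ be the unit vector from $a$ towards $b$. Put $a_s=a+se$ and $F(s)=P_{a_s}(E^{(Gs)})$. We claim that
$$F(s+\delta)\ge F(s)-C\delta^2\qquad(0<\delta\le1), \tag{9}$$
with $C$ independent of $s$. This is clear if $F(s)\in\{0,1\}$.

Otherwise, let $\Phi(z_\xi)$ be the mass that component $\xi$ of $P_{a_s}$ gives to $E^{(Gs)}$. By the shift inequality, $|z_\xi-z_{\xi'}|\le\sigma|\xi-\xi'|\le2v$.

From $s$ to $s+\delta$, each component moves by $\rho\delta$ and the set is enlarged by $G\delta$. By isoperimetry, the new mass is at least
$$\Phi\big(z_\xi+(G-\rho)\delta/\sigma\big)=\Phi\big(z_\xi+\rho\mu H(v)\delta\big).$$
The mixing weights are multiplied by $1+\rho\delta\langle\xi-\mathbb E\xi,e\rangle+O(\delta^2)$, with expectations taken under $\pi_{a_s}$. Hence
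$$F(s+\delta)\ge F(s)+\rho\delta\Big[\mu H(v)\,\mathbb E\Phi'(z_\xi)+\operatorname{Cov}\big(\langle\xi,e\rangle,\Phi(z_\xi)\big)\Big]-C\delta^2 .$$
Since $\langle\xi,e\rangle$ lies in an interval of length $2\mu$, the covariance is at least $-\mu\,\mathbb E|\Phi(z_\xi)-\mathbb E\Phi(z_\xi)|$. By (8) the bracket is nonnegative, which proves (9).

Summing (9) over finer and finer partitions gives $F(|a-b|)\ge F(0)\ge P_a(E)$. The last claim of the lemma follows by applying this to the superlevel sets of $h$ and integrating over the level. ∎

**Proof of Theorem 2.** Here $G<1$. Call a prior *positive* if for every $R$ there is $\tau$ with $\underline W_\tau>0$ on $[-R,R]^p$. Call it *negative* if the same holds for $-\overline W$. We show:
$$\text{if }\beta_0<\beta_1,\text{ then }\beta_0\text{ is negative or }\beta_1\text{ is positive.} \tag{10}$$

Choose nonzero $\beta,\beta'$ with $\beta_0<\beta<\beta'<\beta_1$, and mark objects for $\beta'$ with a prime. The functions $\log(Tq_\pm/Tq)$ are $2L$-Lipschitz. Therefore $Tm/Tq\preceq_r Tm'/Tq$ for any $r>0$ with
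$$e^{2Lr}\le\min\Big\{\frac{1+\beta'}{1+\beta},\ \frac{1-\beta}{1-\beta'}\Big\}.$$
Dividing (1) by $Tq$ gives $W[f]_\tau/Tq=Tm/Tq+\int_0^\tau Pf_s\,ds$. By Lemma 7 and induction, the iterates of Appendix A.1 satisfy $f^j_\tau\preceq_r f'^j_\tau$ for all $j$ and $\tau$. In the limit,
$$\underline W_\tau/Tq\ \preceq_r\ \underline W'_\tau/Tq\qquad\text{for all }\tau .$$

Apply Lemma 2 to both least flows along a common subsequence. The limits satisfy $Pu\preceq_r Pu'$, and we may take $u=\operatorname{sign}Pu$ and $u'=\operatorname{sign}Pu'$ everywhere, with $\operatorname{sign}0=0$. Thus $u\preceq_r u'$, and Lemma 7 gives $Pu\preceq_{r/G}Pu'$. Repeating this argument yields $u\preceq_{r/G^j}u'$ for every $j$. Since $G<1$, we conclude that $\sup u\le\inf u'$.

Both functions take the values $\pm1$ a.e. So either $u'=1$ a.e. or $u=-1$ a.e. In the first case $\underline W'_\tau/\tau\to Tq>0$ locally uniformly along the subsequence, and Lemma 1 shows that $\beta_1$ is positive. In the second case $\underline W_\tau/\tau\to-Tq$, and Lemma 1 shows that $\beta_0$ is negative. This proves (10).

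Let $\beta_*$ be the supremum of the negative priors, or $-1$ if there are none. Priors below $\beta_*$ are negative by Lemma 1. Priors above it are positive by (10). In the symmetric case, $\beta$ is positive exactly when $-\beta$ is negative, so (10) applied to $(-\beta,\beta)$ allows $\beta_*=0$.

Finally, choose a cube $D$ that is a trap at every $\rho'\in[\rho,\rho(\alpha+A)]$ and satisfies $\mathbb P(\xi+Z\in D)>1-\varepsilon/2$. Lemma 6 completes the proof. ∎

### A.5 Convergence to the Bayes rule (Proofs of Theorems 3 and 4)

Let the target be $\mathbb D(\theta)$, and choose coordinates with $\theta=\mu e_1$. Then $q(a)=e^{-\mu^2/2}\cosh(\mu a_1)$. Put $w_*=T(q\operatorname{sign}a_1)$, which has the sign of $a_1$. We use the norm
$$\|h\|=\sup_ae^{-B|a|}|h(a)|,\qquad B=L/(1-\rho).$$

**Lemma 8.** *Let $\rho\in(0,1)$, $|\theta'|\le L$ and $\langle\theta',\theta\rangle>0$. Let $m$ be a positive multiple of $\sinh\langle\theta',a\rangle$ or of $\cosh\langle\theta',a\rangle\operatorname{sign}\langle\theta',a\rangle$. There is a flow $f$ from $m$ such that $W=W[f]$ has the following properties.*

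*(a) $\|W_\tau/\tau-w_*\|\to0$ as $\tau\to\infty$.*

*(b) Let $\tilde f$ be any flow for initial data $\tilde m=O(e^{L|a|})$ and a target $\tilde q$, and let $\tilde W$ be given by (1). Then*
$$\|\tilde W_\tau-W_\tau\|\le e^{C\tau}\big(\|\tilde W_0-W_0\|+\tau\,\|T|\tilde q-q|\|\big).$$

*Proof.* Let $e=\theta'/|\theta'|$. Choose coordinates with $e=(\cos\varphi,\sin\varphi,0,\dots)$ and $0\le\varphi<\pi/2$. Then $W_0=\chi(\langle e,a\rangle)$ with $\chi$ odd. Since $\nabla T=\rho T\nabla$, both choices of $m$ give $\inf\chi'>0$.

If $\varphi=0$, take $f=\operatorname{sign}a_1$. Then $W_\tau=W_0+\tau w_*$, so (a) holds and $\partial_1W_\tau\ge c>0$. In Steps 1–3 we assume $\varphi>0$ and work with functions of $(a_1,a_2)$.

*Step 1: an invariant class.* Suppose $h(-a)=-h(a)$ and, in some orthonormal coordinates, $h(x,y)\ge|h(-x,y)|$ for $x,y>0$. Write $h=h_1+h_2$, where $h_1$ is odd in $x$ and even in $y$, and $h_2$ is even in $x$ and odd in $y$. Then $h_1\ge0$ for $x>0$ and $h_2\ge0$ for $y>0$. By reflection of the Gaussian kernel, $Th_1$ and $Th_2$ have the same parities and signs. In particular, $Th\ge0$ for $x,y\ge0$.

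Let $\Sigma=\{a_1>0,\ \langle e,a\rangle>0\}$. Let $\mathcal F$ be the class of odd functions with values in $[-1,1]$ that are nondecreasing in $a_2$ and equal to $1$ on $\Sigma$.

For $g\in\mathcal F$, the observation above applies to $h=qg$ in the frame $(e_1,e_2)$. It also applies in the frame $(e,e')$ with $e'=(\sin\varphi,-\cos\varphi)$, because $q(xe+ye')\ge q(-xe+ye')$ for $x,y>0$. Both open quadrants lie in $\Sigma$, and their closures cover it. Hence $T(qg)$ is nonnegative on $\Sigma$. It is also odd and nondecreasing in $a_2$.

*Step 2: construction.* For $s>0$, define $f^s_\tau=\operatorname{sign}W[f^s]_{s\lfloor\tau/s\rfloor}$ recursively, with $\operatorname{sign}0=0$. By Step 1 and induction, $f^s_\tau\in\mathcal F$.

Take a weak-\* limit $f$ along a sequence $s\to0$. Then $W[f^s]\to W=W[f]$ locally uniformly. The limit is odd, satisfies $W_\tau\ge W_0>0$ on $\Sigma$, and has $\partial_2W_\tau\ge c>0$. Its zero set is therefore null, and $f^s\to\operatorname{sign}W$ off that set. After a change on a null set, $f=\operatorname{sign}W$ is a flow with values in $\mathcal F$.

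*Step 3: the limit.* Let $(u,w)$ be a limit from Lemma 2. Then $u$ is odd and equals $1$ a.e. on $\Sigma$. Let $\mathcal R_s$ denote rotation by the angle $s$, with generator $\Omega=a_1\partial_2-a_2\partial_1$.

Since $w=T(qu)$, and $T$ is self-adjoint and commutes with rotations, the function $s\mapsto\langle qu,w\circ\mathcal R_s\rangle_\gamma$ is even. Differentiate it at zero, use $u\,\Omega w=\Omega|w|$ a.e., and integrate by parts in the angle. This gives $\int(\Omega q)|w|\,d\gamma=0$, that is,
$$\int a_2\sinh(\mu a_1)\,|w(a)|\,d\gamma=0. \tag{11}$$

Decompose $qu=h_1+h_2$ as in Step 1, in the frame $(e_1,e_2)$, and put $w_i=Th_i$. Folding (11) into the first quadrant gives
$$\int_{a_1,a_2>0}a_2\sinh(\mu a_1)\,\min(w_1,w_2)\,d\gamma=0 .$$
We have $h_1\ge0$ for $a_1>0$, and $h_1=q$ on a sector around the positive $a_1$-axis. So $w_1>0$ for $a_1>0$. It follows that $w_2=0$ on the first quadrant, and hence everywhere.

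Thus $u=\operatorname{sign}a_1$ and $w=w_*$. Every limit is the same, so $W_\tau/\tau\to w_*$ locally uniformly. Since $|W_\tau/\tau|\le Ce^{L|a|}$ for $\tau\ge1$ and $B>L$, this proves (a).

*Step 4: stability.* For every $\varphi$, one partial derivative of $W_\tau$ is bounded below by a positive constant. So in any unit cube, the set $\{|W_\tau|\le\eta\}$ has volume at most $C\eta$.

Put $\zeta=\|\tilde W_\tau-W_\tau\|$. The two flows can differ only where $|W_\tau(a)|\le\zeta e^{B|a|}$. Summing over unit cubes with centers $z\in\mathbb Z^p$ gives
$$T\big(q|\tilde f_\tau-f_\tau|\big)(a)\le C\zeta\sum_ze^{(L+B)|z|-c|z-\rho a|^2}\le C\zeta\,e^{\rho(L+B)|a|}\le C\zeta\,e^{B|a|}.$$
Since $|\tilde q\tilde f-qf|\le|\tilde q-q|+q|\tilde f-f|$, equation (1) and Grönwall's inequality prove (b). ∎

**Proof of Theorem 3.** *Traps near the Bayes boundary.* Put $D(b,R)=[b,R]\times[-R,R]^{p-1}$, $\Psi=2\Phi-1$ and $v=\sigma\mu$.

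By (4), the mean of $\operatorname{sign}(a'_1-b)$ under $a'\sim P_a$ depends only on $a_1$ and is nondecreasing in it. At $a_1=b$ it equals
$$F(b)=\frac{e^{\rho\mu b}\,\Psi\big(v-\frac{1-\rho}\sigma b\big)-e^{-\rho\mu b}\,\Psi\big(v+\frac{1-\rho}\sigma b\big)}{2\cosh(\rho\mu b)} .$$
We have $F(0)=0$. Since $H=\Psi/\Psi'$,
$$F'(0)=\frac{\Psi'(v)}\sigma\,\big(G(\rho,\mu)-1\big)>0 .$$
So $F>0$ on some interval $(0,b_0]$. For $a\in D(b,R)$,
$$2P_a(D(b,R))-1\ge F(b)-2P_a\big(\mathbb R^p\setminus[-R,R]^p\big),$$
and the last probability tends to zero as $R\to\infty$, uniformly in $a\in[-R,R]^p$.

Thus, for each $b\in(0,b_0]$, there is $R(b)$ such that $\pm D(b',R)$ are traps for all $b'\in[b,b_0]$ and $R\ge R(b)$. Moreover, $G>1$ on the compact interval $[\rho,\rho(\alpha+A)]$. So for small $b$ and then large $R$, the boxes $\pm D(b,R)$ are traps at every $\rho'$ in that interval.

*Every nearby flow converges.* Let $D_0=D(b_0,R(b_0))$. The source $\mathbb D(\theta_0)$ has $m=e^{-|\theta_0|^2/2}\sinh\langle\theta_0,a\rangle$. By Lemma 8(a), at some time its $W$ is positive on $D_0$ and negative on $-D_0$.

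Changing the source by $\delta$ changes $W_0$ by $O(\delta)$ in norm. By Lemma 8(b), for small $\delta$ every flow from the changed source has the same signs on $\pm D_0$ at that time. It keeps them afterwards, since these boxes are traps. So every limit $(u,w)$ of such a flow has $u=1$ a.e. on $D_0$.

If $u=1$ a.e. on a trap, then $w=T(qu)>0$ on that trap. Hence $w>0$, and $u=1$ a.e., on a neighborhood of it. Along a continuous path of traps $D(b,R)$, the property "$u=1$ a.e. on $D(b,R)$" is therefore both open and closed.

Start at $D_0$, increase $R$ beyond $R(b)$, and then decrease $b_0$ to $b$. Since $b$ can be arbitrarily small and $R$ arbitrarily large, $u=1$ a.e. on $\{a_1>0\}$. Likewise $u=-1$ a.e. on $\{a_1<0\}$. Hence both $\underline W_\tau/\tau$ and $\overline W_\tau/\tau$ converge to $w_*$ locally uniformly.

*Conclusion.* Choose $D=D(b,R)$ so that $\pm D$ are traps throughout $[\rho,\rho(\alpha+A)]$ and $\mathbb P(\xi+Z\in D\cup-D)>1-\varepsilon/2$. At some time, $\underline W>0$ on $D$ and $\overline W<0$ on $-D$. By Lemma 6, with probability tending to one, every $\hat f_t$ with $\tau_*n\le t\le ne^{Ad}$ agrees with the Bayes rule outside a set of target probability $\varepsilon$. This is the first claim.

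For the last claim, fix $D$ in the same way. Changing the target by $\delta$ changes $q$ by at most $2\delta e^{L|a|}$, so $\pm D$ remain traps for small $\delta$. Lemma 8 gives the required signs at some time, and Lemma 6 applies again. The mass of $D\cup-D$ and the error of $\operatorname{sign}\langle\theta,x\rangle$ each change by at most $\delta$. Taking also $\delta\le\varepsilon/8$ finishes the proof. ∎

**Proof of Theorem 4.** Let $w_*^{(j)}$ be the function $w_*$ for $\mathbb D(\theta_j)$. For $j\ge2$, the function $w_*^{(j-1)}$ is an initial value $W_0$ of the kind allowed in Lemma 8 for the target $\mathbb D(\theta_j)$. Flows are also homogeneous: $s\mapsto W_{\tau(1+s)}/\tau$ solves (1) with initial value $W_\tau/\tau$.

So, given $\delta_j>0$, Lemma 8 provides $s_j>0$ and $\delta_{j-1}\in(0,\delta_j]$ such that, with $\tau_j=(1+s_j)\tau_{j-1}$, every flow satisfies
$$\|W_{\tau_{j-1}}/\tau_{j-1}-w_*^{(j-1)}\|<\delta_{j-1}\quad\Longrightarrow\quad\|W_{\tau_j}/\tau_j-w_*^{(j)}\|<\delta_j .$$

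Choose $\delta_J$ so small that, for every $j$, any function within $\delta_J$ of $w_*^{(j)}$ has the sign of $\langle\theta_j,a\rangle$ on a compact set $K_j\subset\{\langle\theta_j,a\rangle\ne0\}$. Take $K_j$ large enough that $\mathbb P(\xi+Z\in K_j)>1-\varepsilon/2$ in every domain $\mathbb D(\theta_i)$.

Now choose $\delta_{J-1},\dots,\delta_1$ in turn. One more application of Lemma 8 gives $\tau_1$ and a source tolerance $\delta$ with $\|W_{\tau_1}/\tau_1-w_*^{(1)}\|<\delta_1$. The resulting bounds hold for both $\underline W$ and $\overline W$.

By Theorem 1(a), with probability tending to one, $\hat f_{\lfloor\tau_jn\rfloor}$ agrees with $\operatorname{sign}\langle\theta_j,x\rangle$ outside a set of probability $\varepsilon$ in every $\mathbb D(\theta_i)$. The error of that rule on $\mathbb D(\theta_i)$ is $\Phi(-\langle\theta_i,\theta_j\rangle/|\theta_j|)$. ∎

### A.6 Properties of the threshold

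From (2), $G-1=(1-\rho)(\Gamma-1)$, where
$$\Gamma(\rho)=\mu^2\rho(1+\rho)\int_0^1e^{\mu^2(1-\rho^2)(1-x^2)/2}\,dx .$$
We have $\Gamma(0)=0$, $\Gamma(1)=2\mu^2$ and
$$(\log\Gamma)'\ge\frac1\rho+\frac1{1+\rho}-\rho\mu^2 .$$
Wherever $\Gamma\le1$, we have $\rho\mu^2\le1/(1+\rho)$, so $\Gamma'>0$. Once $\Gamma$ reaches $1$, it therefore stays strictly above $1$ up to and including $\rho=1$. So $\Gamma=1$ has a root $\rho_c\in(0,1)$ exactly when $\mu^2>1/2$, and the root is unique.

For large $\mu$ we have $\Gamma(\mu^{-2})>1$, so $\rho_c<\mu^{-2}$ and $\sigma\mu=\mu+o(1/\mu)$ at the root. The equation $G=1$ then gives
$$\rho_c\sim\frac1{\mu H(\mu)}\sim\frac{2\Phi'(\mu)}\mu\sim2\Phi(-\mu).$$
Since $\alpha_c=-\frac12\log(1-\rho_c^2)\sim\rho_c^2/2$, this proves (3). ∎
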